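\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\neigh}[1]{\mathcal{N}_{#1}}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\degmax}{d_{\textup{max}}}
\newcommand{\Rmin}{R_{\textup{min}}}

\begin{document}

\title{A short proof of practical consensus for self-triggered ternary controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the self-triggered coordination protocol with ternary controllers of De~Persis and Frasca, which brings a network to rest at a state of practical consensus in finite time. We give a short proof of this theorem that uses no Lyapunov function and no estimate of how measurements drift between samples. The proof rests on one observation: an agent that never stops oscillates strictly less than the mean of its neighbors, and this is impossible for the agent that oscillates most. The argument applies to any fixed graph, directed or not, in which every node has a neighbor. Under an explicit bound on a design parameter, it also covers constant clock skews, small measurement errors, and unbounded delays in the neighbors' states, provided old data are eventually discarded and actuation is immediate. It does not estimate the convergence time.
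\end{abstract}

\section{Introduction}

Agents that coordinate over a network can save communication by deciding for themselves when to take their next measurement. The price is that each agent acts on information that ages while its neighbors move. The usual analysis bounds this aging, shows that the control keeps pointing in a useful direction, and concludes that a Lyapunov function decreases. De~Persis and Frasca~\cite{DF} followed this route to prove that a self-triggered protocol with controls in $\{-1,0,+1\}$ reaches practical consensus in finite time. We show that none of these three steps is needed for their theorem.

\subsection*{Statement and summary of contributions}

Our main contribution is a new proof of \cite[Theorem~1]{DF}, for the same protocol and with the same limit set. The system and the theorem are recalled in Section~\ref{sec:model}, and the proof is in Section~\ref{sec:analysis}. It uses two facts about an agent that decides to move: the agent covers one quarter of the way to the sampled mean of its neighbors, and the length of this move is bounded away from zero. What the neighbors do during the move plays no role, and neither does the symmetry of the graph.

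Section~\ref{sec:robustness}, which the main proof does not depend on, applies the same argument to a model with clock skews, outdated information, and measurement errors. There the Lyapunov function of~\cite{DF} need not be monotone. As a special case, we double the range of the design parameter in the quantization result \cite[Proposition~3]{DF}.

The cost estimates of \cite[Proposition~1]{DF}, and the time-varying and gossip protocols of that paper, are separate results that we do not address.

\subsection*{Literature review}

The proof in~\cite{DF} differentiates $V=\frac12x^TLx$, where $L$ is the Laplacian of an undirected graph. Shi, Tesi, and De~Persis use the same argument for a variant with adaptive thresholds \cite[Theorem~1]{STD}. The convex combination~\eqref{eq:move} below appears in their paper, where it serves to bound the trajectories.

Two works on resilient variants of the protocol avoid $V$ and are the closest to ours. Senejohnny, Sundaram, De~Persis, and Tesi \cite[Lemma~2]{SSDT} use the minimal length of a move to show that some agent settles at the limiting maximum of the states, and some agent at the limiting minimum. They then bound the disagreement under an assumption on common neighbors. Matsume, Wang, and Ishii~\cite{MWI} rewrite a ternary protocol as a discrete-time averaging iteration with a threshold, and treat directed graphs and bounded delays by sorting the states and examining the gaps between them. The main theorems of both papers bound the eventual disagreement, whereas the theorem considered here asserts that every agent stops. We share with these works the attention to single moves. The step that we have not seen in this literature is to rank the agents by their \emph{oscillations} instead of their states.

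Related ideas are familiar elsewhere. Finite termination of asynchronous iterations under local stopping rules is studied in~\cite{BT,SB}, and our assumption on delays is the usual one of total asynchronism in that field. A margin between an agent and the mean of its neighbors also drives convergence in the opinion dynamics of~\cite{AAAP}. Finally, comparing a largest value with an average of neighboring values is the classical discrete maximum principle. Our proofs invoke no result from the works above.

\paragraph*{Notation}
The (asymptotic) \emph{oscillation} of a bounded function $y:[0,\infty)\to\real$ is
\[
\osc y=\limsup_{t\to\infty}y(t)-\liminf_{t\to\infty}y(t).
\]
Since $\limsup$ is subadditive and $\liminf$ is superadditive, the oscillation of an average is at most the average of the oscillations.

\section{System definition and main result}\label{sec:model}

Let $I=\{1,\dots,n\}$ be the set of agents. Agent $i$ observes a fixed set of neighbors $\neigh{i}\subseteq I\setminus\{i\}$, of cardinality $d_i\ge1$.\footnote{The condition $d_i\ge1$ is implicit in~\cite{DF}, since the protocol divides by $d_i$. An isolated node interacts with nobody and can be left out.} In~\cite{DF} the graph is undirected, meaning that $j\in\neigh{i}$ exactly when $i\in\neigh{j}$. We require neither this nor connectivity. Fix a sensitivity $\eps>0$, let $\sign_\eps(z)$ equal $\sign(z)$ if $|z|\ge\eps$ and $0$ otherwise, and put
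\[
\ave_i(t)=\sum_{j\in\neigh{i}}\big(x_j(t)-x_i(t)\big).
\]

Each agent has a state $x_i$, a control $u_i$, and a clock $\theta_i$, which flow according to
\begin{equation}\label{eq:flow}
\dot x_i=u_i,\qquad \dot u_i=0,\qquad \dot\theta_i=-1.
\end{equation}
When $\theta_i(t)=0$, agent $i$ \emph{samples}: it keeps its state and sets
\begin{equation}\label{eq:jump}
\begin{cases}
u_i(t^+)=\sign_\eps(\ave_i(t)),\\[1mm]
\theta_i(t^+)=\dfrac{\max\{|\ave_i(t)|,\eps\}}{4d_i}.
\end{cases}
\end{equation}
Initially $x(0)=\bar x\in\real^n$ and $\theta(0)=0$, so that $u(0)$ is overwritten at once. This is Protocol~A of~\cite{DF}.

The time between two samples of agent $i$ is finite and at least $\eps/(4d_i)$. Hence every bounded interval contains finitely many samples, the solution is uniquely determined from one sample to the next for all $t\ge0$, and every agent samples at arbitrarily late times.

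\begin{theorem}[Practical consensus]\label{thm:main}
Let $\eps>0$ and $d_i\ge1$ for all $i\in I$. For each $\bar x\in\real^n$, there are a time $T<\infty$ and a point $x^*$ in
\[
\E=\Big\{x\in\real^n:\ \Big|\sum_{j\in\neigh{i}}(x_j-x_i)\Big|<\eps\ \ \forall\, i\in I\Big\}
\]
such that the solution to \eqref{eq:flow}--\eqref{eq:jump} starting from $\bar x$ satisfies $x(t)=x^*$ for all $t\ge T$.
\end{theorem}

For undirected graphs, this is \cite[Theorem~1]{DF}.

\subsection{Convergence analysis}\label{sec:analysis}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $m_i=\frac1{d_i}\sum_{j\in\neigh{i}}x_j$, so that $\ave_i=d_i(m_i-x_i)$. After sampling at time $s$, agent $i$ rests if $|\ave_i(s)|<\eps$. Otherwise it makes a \emph{move}: it travels at unit speed towards $m_i(s)$ for a time $|m_i(s)-x_i(s)|/4$. A move from $a$ to $b$ therefore satisfies
\begin{equation}\label{eq:move}
b=\tfrac34\,a+\tfrac14\,m_i(s),\qquad |b-a|\ge\frac{\eps}{4d_i}.
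\end{equation}
Each destination is a convex combination of the states at the start of the move. By induction on the moves, in order of starting time, no state leaves $[\min_j\bar x_j,\max_j\bar x_j]$.

Suppose that some agents move infinitely often, and among them choose $i$ with the largest $\osc x_i$. The other agents are eventually constant and have oscillation zero, so
\begin{equation}\label{eq:max}
\osc m_i\le\frac1{d_i}\sum_{j\in\neigh{i}}\osc x_j\le\osc x_i .
\end{equation}

Let the $k$th move of $i$ start at time $s_k$ and go from $a_k$ to $b_k=a_{k+1}$. Since $x_i$ stays between $a_k$ and $b_k$ on $[s_k,s_{k+1}]$, we have $\limsup_k b_k=\limsup_t x_i(t)=:B$. Pass to a subsequence along which $b_k\to B$ and $a_k$ has a limit $A$. Then $A\le B$ by the definition of $B$, and $A\ne B$ by~\eqref{eq:move}. Along this subsequence, \eqref{eq:move} gives
\[
m_i(s_k)=b_k+3(b_k-a_k)\ \longrightarrow\ B+3(B-A)>B .
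\]
Thus $\limsup m_i>\limsup x_i$. The same argument for $-x$ gives $\liminf m_i<\liminf x_i$. Hence $\osc m_i>\osc x_i$, contradicting~\eqref{eq:max}.

So there are finitely many moves, and $x(t)$ equals a constant $x^*$ from some time $T$ on. Every agent samples again after $T$ and does not move, which means that $x^*\in\E$.
\end{IEEEproof}

For comparison, the proof in~\cite{DF} bounds the drift of $\ave_i$ between samples using the speeds of the neighbors. It deduces that $\ave_i$ keeps its sign and half its size during a move, uses the symmetry of $L$ to turn this into a bound on $\dot V$, and integrates. Here these steps are replaced by~\eqref{eq:max} and one limit in~\eqref{eq:move}. The Lyapunov argument retains the advantage of giving a bound on the convergence time.

\section{Robustness}\label{sec:robustness}

The fraction $\frac14$ in~\eqref{eq:move} matters only because it makes each move end short of the sampled mean. This property survives several imperfections, which we treat together.

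Let the clock of agent $i$ run at a constant rate $R_i\ge\Rmin>0$, and let $\degmax=\max_i d_i$. Suppose that, in place of $\ave_i(t)$, the agent obtains
\begin{align*}
z_i(t)&=d_i\big(\tilde m_i(t)-x_i(t)+e_i(t)\big),\\
\tilde m_i(t)&=\frac1{d_i}\sum_{j\in\neigh{i}}x_j\big(t-\tau_{ij}(t)\big).
\end{align*}
We assume that, for some $\Delta\ge0$, the errors and delays satisfy
\begin{equation}\label{eq:assume}
\begin{gathered}
|e_i(t)|\le\Delta/2,\qquad 0\le\tau_{ij}(t)\le t,\\
\lim_{t\to\infty}\big(t-\tau_{ij}(t)\big)=\infty .
\end{gathered}
\end{equation}
With a conservativeness parameter $\alpha>0$ as in~\cite{DF}, the flow becomes
\begin{equation}\label{eq:flow2}
\dot x_i=u_i,\qquad \dot u_i=0,\qquad \dot\theta_i=-R_i,
\end{equation}
and the update when $\theta_i(t)=0$ becomes
\begin{equation}\label{eq:jump2}
\begin{cases}
u_i(t^+)=\sign_\eps(z_i(t)),\\[1mm]
\theta_i(t^+)=\dfrac{\alpha\max\{|z_i(t)|,\eps\}}{2d_i}.
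\end{cases}
\end{equation}
The initial conditions are unchanged. Only the neighbors' states are delayed: an agent compares them with its own current state and actuates immediately. This differs from the model with actuation delays in \cite[Proposition~2]{DF}.

\begin{proposition}[Clock skews, delays, and errors]\label{prop:robust}
Let $\eps>0$ and $d_i\ge1$ for all $i\in I$. Assume~\eqref{eq:assume} and
\begin{equation}\label{eq:alpha}
0<\alpha<\frac{2\eps-\degmax\Delta}{\eps}\,\Rmin .
\end{equation}
Then, for each $\bar x\in\real^n$, the state $x(t)$ of \eqref{eq:flow2}--\eqref{eq:jump2} is eventually equal to a point $x^*$ such that
\[
\Big|\sum_{j\in\neigh{i}}(x^*_j-x^*_i)\Big|<\eps+\frac{d_i\Delta}{2}\qquad\forall\, i\in I.
\]
\end{proposition}

\begin{IEEEproof}
Put
\[
\lambda_i=\frac{\alpha}{2R_i},\qquad \eta_i=(1-\lambda_i)\frac{\eps}{d_i}-\frac\Delta2 .
\]
By~\eqref{eq:alpha}, $0<\lambda_i<1$ and $\eta_i>0$. The samples of agent $i$ are at least $\lambda_i\eps/d_i$ apart, so the solution is defined for all $t\ge0$. A move from $a$ to $b$ starting at time $s$ has $|z_i(s)|\ge\eps$ and
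\[
b-a=\lambda_i\frac{z_i(s)}{d_i},\qquad
\tilde m_i(s)-b=(1-\lambda_i)\frac{z_i(s)}{d_i}-e_i(s).
\]
Therefore $|b-a|\ge\lambda_i\eps/d_i$, and
\begin{equation}\label{eq:short}
\begin{cases}
\tilde m_i(s)\ge b+\eta_i&\text{if } b>a,\\
\tilde m_i(s)\le b-\eta_i&\text{if } b<a.
\end{cases}
\end{equation}
In particular, $b$ lies between $a$ and $\tilde m_i(s)$, which is an average of present or past states. By induction on the moves, all states stay in $[\min_j\bar x_j,\max_j\bar x_j]$.

Suppose that some agents move infinitely often, and among them choose $i$ with the largest $\osc x_i$. Since $t-\tau_{ij}(t)\to\infty$, delaying $x_j$ does not increase its oscillation. Hence $\osc\tilde m_i\le\osc x_i$, as in~\eqref{eq:max}. As before, take a subsequence of the moves of $i$ with $b_k\to B=\limsup x_i$ and $a_k\to A<B$. These moves are eventually upward, so~\eqref{eq:short} gives $\limsup\tilde m_i\ge B+\eta_i$. Symmetrically, $\liminf\tilde m_i\le\liminf x_i-\eta_i$. Thus $\osc\tilde m_i\ge\osc x_i+2\eta_i$, a contradiction.

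Consequently $x(t)=x^*$ from some time $T$ on. At every sufficiently late sampling time $s$ of any agent $i$, we have $s-\tau_{ij}(s)\ge T$ for all $j\in\neigh{i}$, and the agent does not move. Hence
\[
\Big|\sum_{j\in\neigh{i}}(x_j^*-x_i^*)+d_ie_i(s)\Big|=|z_i(s)|<\eps ,
\]
and the claim follows from $|e_i(s)|\le\Delta/2$.
\end{IEEEproof}

If there are no delays and each relative measurement is rounded to the nearest multiple of $\Delta$, we obtain the model of \cite[Proposition~3]{DF}. Condition~\eqref{eq:alpha} implies $\eps+d_i\Delta/2<2\eps$, so we recover the conclusion of that result, with an upper bound on $\alpha$ twice as large. If instead $\Delta=0$, the limit belongs to $\E$ for all delays satisfying~\eqref{eq:assume}.

For $\Delta=0$ the condition reads $0<\alpha<2\Rmin$, and the constant $2$ cannot be improved. Take two agents joined by an edge, with $R_1=R_2=1$, no delays, and $|\bar x_1-\bar x_2|\ge\eps$. They sample simultaneously, and each round of moves multiplies $x_1-x_2$ by $1-\alpha$. For $\alpha\ge2$ they never stop. For $1<\alpha<2$ they do stop, but they pass each other during every move. In that range $\ave_i$ changes sign between samples and $V=\frac12(x_1-x_2)^2$ is not monotone. The oscillation argument thus applies even where the two properties behind the Lyapunov proof fail.

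\section{Conclusions}

We have proved finite-time practical consensus for the ternary self-triggered protocol by examining a single agent, the one with the largest oscillation. The proof requires only that moves have a minimal length and end a definite distance short of an average of the states with fixed weights. For this reason it extends to directed graphs and, under~\eqref{eq:assume} and~\eqref{eq:alpha}, to skewed clocks and to outdated or inexact information. A natural next question is whether a finite-horizon version of~\eqref{eq:max} gives useful bounds on time and communication costs for directed graphs with bounded delays.

\end{document}
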